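# Exact Regret Bounds for the k-Armed Bandit Problem with Small Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When good payoffs are rare, the regret of a k-armed bandit algorithm should scale with the total payoff $G$ of the best arm, not with the number of pulls $n$. Streeter and Smith proved such a bound, of order $\sqrt{Gk\ln n}$, for i.i.d. payoffs. We allow the payoffs to be chosen by an adaptive adversary, and show that the problem is then equivalent to a deterministic game of perfect information. If payoffs are 0 or 1 and play ends once the algorithm has earned $s$, the minimax regret is exactly $\lambda_{s,k}-s$ for every $s$ and $k$, where $\lambda_{s,k}$ is the largest zero of a Laguerre polynomial. We also determine every achievable vector of regrets against the individual arms. For payoffs in $[0,1]$ we give a parameter-free algorithm with regret at most $\sqrt{8(k-1)G}$ at all times. If $G$ is known, the constant $\sqrt8$ drops to 2, which is optimal as $k\to\infty$.

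## 1 Introduction

A k-armed bandit algorithm repeatedly pulls one of $k$ arms and observes the payoff of that arm alone. Its regret is the amount by which its expected total payoff falls short of the best arm's. Streeter and Smith [10, Theorem 1] considered i.i.d. payoffs in $[0,1]$ with largest mean $\mu^*$. They showed that over $n$ pulls their algorithm, Chernoff Interval Estimation, has regret at most

$$(1-\delta)\,2\sqrt{3\mu^*n(k-1)\alpha}+\delta\mu^*n,\qquad \alpha=\ln\frac{2nk}{\delta}, \tag{1}$$

where $\delta\in(0,1)$ is a parameter. The merit of (1) is that it shrinks with the best arm's total payoff $\mu^*n$. In this paper we ask for the best possible bounds of this kind, constants included, and we drop the assumption that payoffs are i.i.d.

### 1.1 Motivations

Streeter and Smith use their algorithm inside Threshold Ascent, a method for the max k-armed bandit problem. There a pull scores 1 if its outcome exceeds a threshold and 0 otherwise, and the threshold rises once $s$ outcomes lie above it.

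This application asks for more than (1) gives. First, the threshold depends on earlier pulls, so the scores are not i.i.d. Second, the number of successes is modest, so logarithms and constants decide whether a bound says anything.

*Example 1.* Take $k=5$, $n=10{,}000$, $\delta=0.01$ and $s=100$, as in the experiments of [10]. If $\mu^*n=130$, then (1) exceeds 300 and is vacuous. The algorithm of §3 has regret below 30 up to its hundredth success, however the 0/1 payoffs are generated. No algorithm can guarantee 29.8 at all horizons.

### 1.2 Contributions

Write $G$ for the expected total payoff of the best arm, so that $G=\mu^*n$ in the i.i.d. case. We prove the following against adaptive adversaries.

1. **A stronger form of (1).** Our first algorithm, Barrier Sampling, has regret at most $\sqrt{8(k-1)G}$ without knowing $n$ or $G$. Given a bound $\Gamma\ge k$ on $G$, its regret is at most $2\sqrt{(k-1)\Gamma}-(k-1)$ (Theorem 1). The second bound is optimal within a factor $1-3/\sqrt k$, uniformly in $\Gamma$ (Theorem 4).

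2. **An exact solution.** Suppose payoffs are 0 or 1 and play ends once the algorithm has earned $s$. Then regrets $R_1,\dots,R_k$ against the $k$ arms can be guaranteed if and only if
$$\Big(1-\frac{d}{dz}\Big)^{s}\prod_{i=1}^k(z+s+R_i)\quad\text{has no zero with } z>0. \tag{2}$$
In particular, the minimax regret is exactly $\lambda_{s,k}-s$, where $\lambda_{s,k}$ is the largest real zero of $(1-\frac{d}{dz})^sz^k$. An explicit algorithm, Laguerre Sampling, attains every such guarantee (Theorems 2 and 3).

3. **A lossless reduction.** A concave nondecreasing bound on $G$ in terms of the algorithm's own payoff is achievable if and only if the same bound is achievable in a deterministic game (Theorem 5).

### 1.3 Related Work

Bounds in terms of $G$ for adversarial payoffs go back to Auer et al. [4], whose importance-weighted estimates we use. Audibert and Bubeck [3] obtained regret $O(\sqrt{k\Gamma})$ given a bound $\Gamma$ on the best arm's payoff, so that order of growth is theirs. We compare regret bounds in more detail in §2.2.

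The closest exact result we know of is due to Abernethy, Warmuth and Yellin [1], who solved a full-information game that is ended by a loss budget. Lattimore [7] described the achievable vectors of bandit regrets for a fixed horizon, up to constant factors.

Two of our tools come from spectral sparsification. The main step of Lemma 2 is the upper barrier argument of Batson, Spielman and Srivastava [5], applied to diagonal matrices. Allen-Zhu, Liao and Orecchia [2] related that argument to regret minimization. The operator $1-\frac{d}{dz}$ and its link with Laguerre polynomials appear in [5], and multivariate versions are central to the work of Marcus, Spielman and Srivastava [8].

## 2 Barrier Sampling

This section sets up the model and the deterministic game, and uses the game to build our first algorithm. We solve the game in §3.

There are $k\ge2$ arms. In round $t$ an *adversary* fixes a payoff vector $r_t\in[0,1]^k$. It may use earlier pulls, earlier payoffs and its own random numbers, but not the current pull. The algorithm pulls an arm $I_t$ and sees only $r_{t,I_t}$. For a horizon $n$, put

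$$G_i=\mathbb E\sum_{t=1}^n r_{t,i},\qquad G=\max_i G_i,\qquad g=\mathbb E\sum_{t=1}^n r_{t,I_t}.$$

The *regret against arm $i$* is $G_i-g$, and the *regret* is $G-g$. This quantity is also called the pseudo-regret. For i.i.d. payoffs it is the quantity bounded in (1). We write $e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector, and we compare vectors coordinatewise.

**The Load Game.** Two players, Chooser and Opponent, update a vector $x\in\mathbb R^k$ of *loads*, which starts at zero. In each move Chooser names a probability vector $p$ with positive entries, Opponent names an index $i$, and $x_i$ increases by $1/p_i$. Let $x^{(m)}$ be the loads after $m$ moves. Chooser wants to keep them small.

Each deterministic strategy for Chooser defines a bandit algorithm. The algorithm pulls arms drawn independently from $p$, and uses a fresh coin to declare a pull with payoff $r$ a *success* with probability $r$. At the first success it treats the successful arm as Opponent's move and asks Chooser for the next $p$. Barrier Sampling is an algorithm of this form.

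> Procedure **BarrierSampling**$(b_1,b_2,\dots)$, where $0<b_1\le b_2\le\cdots$:
>
> 1. Set $x\leftarrow 0$.
> 2. For $m=1,2,\dots$:
>
>    (a) Compute
>    $$z_m=k(1+b_m)+m+\sum_{j=1}^m\frac1{b_j},\qquad u_i=z_m-x_i,\qquad A=\frac1{1+b_m}-\sum_{i=1}^k\frac1{u_i}.$$
>
>    (b) Let $p$ be the probability vector proportional to $w_i=\dfrac1{u_i}+\dfrac1{Au_i^2}$.
>
>    (c) Pull arms drawn from $p$ until some arm $i$ succeeds, and set $x_i\leftarrow x_i+1/p_i$.

### 2.1 Analysis

Lemma 1 converts bounds on loads into bounds on regret. Lemma 2 shows that Barrier Sampling keeps all loads below $z_m$. Theorem 1 then follows by choosing the $b_m$.

**Lemma 1.** *Consider the algorithm defined by any strategy for Chooser, and let $M$ be its number of successes in $n$ rounds. Then $\mathbb E M=g$ and $\mathbb E\,x_i^{(M)}=G_i$ for every $i$.*

*Proof.* Condition on the past and on $r_t$. In round $t$, arm $i$ is pulled and succeeds with probability $p_ir_{t,i}$. Hence the expected increase in $x_i$ is $r_{t,i}$. The expected increase in the number of successes is $\sum_ip_ir_{t,i}$, which is the algorithm's expected payoff. Take expectations and sum over $t$. □

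We need one property of the function $h(y)=(\sum_i1/y_i)^{-1}$.

**Fact 1.** *If $y$ has positive entries and $c\ge0$, then $h(y+c\mathbf 1)\ge h(y)+c/k$.*

Indeed, the derivative of $h$ in the direction $\mathbf 1$ is $\sum_iy_i^{-2}/(\sum_iy_i^{-1})^2$, which is at least $1/k$ by the Cauchy–Schwarz inequality.

**Lemma 2.** *Put $b_0=0$, $z_0=k$ and $B_m=1+b_m$. Barrier Sampling is well defined, and for every $m\ge0$,*

$$\max_i x^{(m)}_i<z_m\qquad\text{and}\qquad\sum_{i=1}^k\frac1{z_m-x_i^{(m)}}\le\frac1{B_m}.$$

*Proof.* Both inequalities hold for $m=0$. Assume them for $m-1$, and let

$$y_i=z_{m-1}-x_i^{(m-1)}+k(B_m-B_{m-1})>0.$$

By Fact 1, $\sum_i1/y_i\le1/B_m$. In move $m$ we have $u_i=y_i+c$, where $c=1+1/b_m$. Therefore

$$A\ge\sum_i\Big(\frac1{y_i}-\frac1{u_i}\Big)=\sum_i\frac{c}{y_iu_i}\ge c\sum_i\frac1{u_i^2}>0 .$$

So the $w_i$ are positive and $\sum_iw_i\le1/B_m+1/c=1$, which gives $p_i\ge w_i$. If Opponent names $i$, then

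$$z_m-x_i^{(m)}=u_i-\frac1{p_i}\ge u_i-\frac1{w_i}=\Big(\frac1{u_i}+A\Big)^{-1}>0,$$

while $z_m-x_j^{(m)}=u_j$ for $j\ne i$. The sum of reciprocals is thus at most $\sum_j1/u_j+A=1/B_m$. □

**Theorem 1.** *Barrier Sampling satisfies the following for every adversary and every horizon.*

*(a) With $b_m=\sqrt{2m/(k-1)}$, we have $\sqrt g\ge\sqrt G-\sqrt{2(k-1)}$, and the regret is at most*
$$\sqrt{8(k-1)G}.$$

*(b) Let $\Gamma>k-1$ and $b_m=\sqrt{\Gamma/(k-1)}-1$ for all $m\ge1$. If $G\le\Gamma$, the regret is at most*
$$2\sqrt{(k-1)\Gamma}-(k-1).$$

*Proof.* Write $K=k-1$. Each term of the sum in Lemma 2 is at most $1/B_m$, so

$$x_i^{(m)}\le z_m-B_m=K(1+b_m)+m+\sum_{j=1}^m\frac1{b_j}. \tag{3}$$

(a) Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, the right side of (3) is at most $K+m+2\sqrt{2Km}$. This is concave in $m$, so Lemma 1 and Jensen's inequality give

$$G\le K+g+2\sqrt{2Kg}\le\big(\sqrt g+\sqrt{2K}\big)^2 .$$

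If $g\le G$, it follows that $G-g\le2\sqrt G(\sqrt G-\sqrt g)\le\sqrt{8KG}$. Otherwise the regret is negative.

(b) Let $b$ be the common value of the $b_m$. By (3) and Lemma 1, $G\le K(1+b)+(1+1/b)g$. Rearranging,

$$G-g\le\frac G{1+b}+Kb\le2\sqrt{K\Gamma}-K.\qquad\square$$

### 2.2 Discussion and Related Work

**I.i.d. Payoffs.** Here Theorem 1(a) gives regret at most $\min\{\mu^*n,\sqrt{8\mu^*n(k-1)}\}$. Because $\alpha\ge\ln4$, this is at most (1) for every $n$, $k$, $\delta$ and $\mu^*$. Qin, Jun and Zhang [9] improved the order of (1) to $O(\sqrt{\mu^*(1-\mu^*)nk\ln k}+k\ln n)$. For $\mu^*$ bounded away from 1, our bound removes both the factor $\sqrt{\ln k}$ and the additive term.

**Adversarial Payoffs.** The parameter-free algorithm Exp3.1 [4] has regret $O(\sqrt{Gk\ln k}+k\ln k)$ on a fixed payoff sequence. The tuned bound of [3] has no logarithm. Compared with it, Theorem 1(a) needs no tuning, and Theorem 1(b) has the optimal constant. Zimmert and Lattimore [13] proved the bound $\sqrt{2kn}+O(k)$, which does not improve when payoffs are small. Zhang [12] recently gave a parameter-free algorithm with regret $O(\sqrt{k(n-G)}+k)$. That bound is better than ours when $G$ is close to $n$, but it is of order $\sqrt{kn}$ in the regime studied here.

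**Moving Thresholds.** Let $X_{t,i}$ be the outcome of heuristic $i$ in round $t$, and let $T_t$ be any threshold computed from earlier pulls and outcomes. The indicators of the events $X_{t,i}>T_t$ define an adversary in our sense. So Theorem 1 bounds the regret in the number of threshold crossings, even when the threshold rises as it does in Threshold Ascent.

## 3 Laguerre Sampling

We now solve the load game with a given number of moves $s$. Call an adversary *$s$-limited* if its payoffs are 0 or 1 and are all 0 once the algorithm has earned $s$. Playing such an adversary amounts to stopping at the $s$th success.

For $y\in\mathbb R^k$ and an integer $m\ge0$, define

$$P_m(y)=\Big(1-\sum_{i=1}^k\partial_i\Big)^m y_1y_2\cdots y_k=\sum_{j=0}^{\min(m,k)}(-1)^j\,j!\binom mj\,\sigma_{k-j}(y),$$

where $\partial_i=\partial/\partial y_i$ and $\sigma_j$ is the $j$th elementary symmetric polynomial. Each $P_m$ is a nonzero polynomial that is affine in every variable separately. The formula lets us evaluate its gradient in $O(k^3)$ arithmetic operations.

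> Procedure **LaguerreSampling**$(s,R)$, where $R\in\mathbb R^k$ satisfies (2):
>
> 1. Set $y\leftarrow R+s\mathbf 1$.
> 2. For $m=1,\dots,s$:
>
>    (a) Let $p$ be the probability vector with $p_i$ proportional to $\partial_iP_{s-m}(y)$.
>
>    (b) Pull arms drawn from $p$ until some arm $i$ succeeds, and set $y_i\leftarrow y_i-1/p_i$.

### 3.1 Analysis

Lemma 3 shows that the boundary of Chooser's winning region lies in the zero set of $P_s$. Lemma 4 turns this into a membership test, and Theorem 2 gives the resulting regret bound.

Let $\mathcal W_s$ be the set of arrays $(v^{(1)},\dots,v^{(s)})$ of vectors in $\mathbb R^k$ for which one strategy of Chooser ensures $x^{(m)}\le v^{(m)}$ for all $m\le s$. Let $W_s$ be the set of $v\in\mathbb R^k$ for which Chooser can ensure $x^{(s)}\le v$. In particular, $W_0=[0,\infty)^k$.

**Fact 2.** *The sets $\mathcal W_s$ and $W_s$ are nonempty, closed, convex and upward closed.*

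*Proof.* Nonemptiness and upward closure are clear. A strategy is a finite list of probability vectors, one for each sequence of fewer than $s$ moves by Opponent. If zero entries are allowed, these lists form a compact convex set. Along a fixed sequence of moves, each load is a sum of reciprocals of entries. It is therefore a convex, lower semicontinuous function of the list, with values in $[0,\infty]$. Every entry occurs in some load, so finite bounds force all entries to be positive. Each of our two sets is thus the projection of a closed convex set along a compact factor, and so is closed and convex. □

**Lemma 3.** *For every $s\ge0$:*

*(i) $P_s$ is positive on the interior of $W_s$ and zero on its boundary.*

*(ii) If $y\in W_{s+1}$, then $y-\mathbf 1\in W_s$ and the numbers $\partial_iP_s(y)$ are positive. The probability vector $p$ proportional to them satisfies $y-e_i/p_i\in W_s$ for all $i$.*

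*Proof.* Part (i) is clear for $s=0$. We assume (i) for $s$, and prove (ii) for $s$ and (i) for $s+1$.

By considering the first move, we see that $y\in W_{s+1}$ if and only if some positive probability vector $p$ satisfies

$$y-e_i/p_i\in W_s\quad\text{for all }i. \tag{4}$$

The average of these $k$ points with weights $p_i$ is $y-\mathbf 1$, which lies in $W_s$ by convexity. Since $W_s$ is upward closed, $W_{s+1}$ is contained in the interior $U$ of $W_s$.

Now fix any $y\in U$, and let $d_i=\max\{d:y-de_i\in W_s\}$. The maximum exists because $W_s$ is a closed subset of $[0,\infty)^k$, and it is positive because $y\in U$. The point $y-d_ie_i$ is on the boundary of $W_s$, and $P_s$ is affine in $y_i$. Hence $0=P_s(y)-d_i\,\partial_iP_s(y)$, and so

$$\partial_iP_s(y)=\frac{P_s(y)}{d_i}>0,\qquad P_{s+1}(y)=P_s(y)\Big(1-\sum_i\frac1{d_i}\Big).$$

Condition (4) says that $p_i\ge1/d_i$ for all $i$. Such a $p$ exists exactly when $\sum_i1/d_i\le1$, and then we may take $p_i$ proportional to $1/d_i$. This proves (ii). It also shows that

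$$W_{s+1}=\{y\in U:P_{s+1}(y)\ge0\}.$$

Since $U$ is open, a point of $W_{s+1}$ at which $P_{s+1}>0$ is an interior point. As $W_{s+1}$ is closed, $P_{s+1}$ therefore vanishes on its boundary.

Finally, suppose $P_{s+1}$ vanished at an interior point $y$. Take a small axis-parallel cube in $W_{s+1}$ centered at $y$. Because $P_{s+1}$ is affine in each variable, $P_{s+1}(y)$ is the average of its values at the corners. These values are nonnegative, so they are all zero. Then $P_{s+1}$ is the zero polynomial, a contradiction. □

**Lemma 4.** *A vector $v$ lies in $W_s$ if and only if $(1-\frac d{dz})^s\prod_i(z+v_i)$ has no zero with $z>0$. In particular, $c\mathbf 1\in W_s$ if and only if $c\ge\lambda_{s,k}$.*

*Proof.* The polynomial in question is $P_s(v+z\mathbf 1)$. If $v\in W_s$, then $v+z\mathbf 1$ is an interior point for every $z>0$, so the polynomial is positive there. If $v\notin W_s$, then the ray $v+z\mathbf 1$ starts outside the closed set $W_s$ and eventually enters it. It meets the boundary at some $z>0$, which is a zero. □

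**Theorem 2.** *Suppose $R$ satisfies (2). For every $s$-limited adversary, every horizon and every $i$, the regret of LaguerreSampling$(s,R)$ against arm $i$ is at most $R_i$. In particular, the choice $R=(\lambda_{s,k}-s)\mathbf 1$ gives regret at most $\lambda_{s,k}-s$.*

*Proof.* By Lemma 4, initially $y\in W_s$. By Lemma 3(ii), the procedure is well defined, and after $m$ successes

$$y=R+s\mathbf 1-x^{(m)}\in W_{s-m}.$$

Applying the first assertion of Lemma 3(ii) $s-m$ times gives $y\ge(s-m)\mathbf 1$. That is, $x^{(m)}\le R+m\mathbf 1$. No payoffs occur after the $s$th success, so Lemma 1 applies and gives $G_i\le R_i+g$. □

Two special cases illustrate the result.

*Case $s=1$.* Here $\lambda_{1,k}=k$. The symmetric algorithm samples uniformly and has regret at most $k-1$.

*Case $k=2$.* The polynomial in (2) is $(z+R_1)(z+R_2)-s$. So (2) holds exactly when $R_1,R_2>0$ and $R_1R_2\ge s$. The symmetric algorithm has regret at most $\sqrt s$.

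## 4 Optimality

Our algorithms change their sampling distribution only after a success, which might seem to waste information. We show that against adaptive adversaries it loses nothing.

### 4.1 From Algorithms to Strategies

**Lemma 5.** *Let $v^{(1)},\dots,v^{(s)}\in\mathbb R^k$. Suppose that for each horizon $n$ there is an algorithm with $G_a\le v_a^{(m)}$ for all arms $a$, all $m\le s$ and all $m$-limited adversaries. Then $(v^{(1)},\dots,v^{(s)})\in\mathcal W_s$.*

*Proof.* Only 0/1 payoffs are involved. We may therefore represent an algorithm by the map $\pi$ that sends each finite history of pulls and observed payoffs to the conditional distribution of the next pull. This is the usual passage to behavior strategies [6], and it preserves the joint law of pulls and payoffs. These maps form a countable product of simplices, which is compact. For a fixed adversary and horizon, $G_a$ is a polynomial in finitely many coordinates of $\pi$, and so is continuous.

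Let $V_m(\pi)\in[0,\infty]^k$ be the vector whose $a$th entry is the supremum of $G_a$ over all horizons and all $m$-limited adversaries. Each entry is lower semicontinuous in $\pi$, and $V_0(\pi)=0$. Write $V(\pi)=(V_1(\pi),\dots,V_s(\pi))$. Since $\mathcal W_s$ is upward closed, the lemma follows from two claims.

*Claim 1.* Some $\pi$ has $V_m(\pi)\le v^{(m)}$ for all $m\le s$.

*Proof (of Claim 1).* The algorithms that meet the hypothesis at horizon $n$ form a nonempty closed set. These sets decrease with $n$, because an adversary may set all later payoffs to zero. By compactness they have a common point. □

*Claim 2.* If all entries of $V(\pi)$ are finite, then $V(\pi)\in\mathcal W_s$.

*Proof (of Claim 2).* We use induction on $s$. There is nothing to prove for $s=0$.

Suppose that $V(\pi_0)$ is finite and lies outside $\mathcal W_s$. By Fact 2 and the separating hyperplane theorem, there are an array $q$ and a number $c$ with

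$$\langle q,V(\pi_0)\rangle<c\le\langle q,v\rangle\qquad\text{for all }v\in\mathcal W_s.$$

We have $q\ge0$ because $\mathcal W_s$ is upward closed. For nonnegative arrays define

$$f(v)=\langle q,v\rangle+\varepsilon\sum_{m,a}\sqrt{v_a^{(m)}},$$

with $f(v)=\infty$ if some entry is infinite. Choose $\varepsilon>0$ so small that $f(V(\pi_0))<c$. On finite arrays, $f$ is strictly concave and strictly increasing in each entry.

The function $f(V(\cdot))$ is lower semicontinuous, so it attains its minimum at some algorithm $\pi$. Then $f(V(\pi))<c$. Hence $V(\pi)$ is finite and lies outside $\mathcal W_s$.

Let $p$ be the distribution of the first pull of $\pi$. Let $\pi^{j,\beta}$ be the algorithm that continues as $\pi$ does after pulling arm $j$ and seeing payoff $\beta$. For every $r\in\{0,1\}^k$ and $1\le m\le s$,

$$V_m(\pi)\ge r+\sum_{j:\,p_j>0}p_j\,V_{m-r_j}(\pi^{j,r_j}). \tag{5}$$

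To see this, fix a coordinate $a$. An $m$-limited adversary may open with $r$, observe the pull $j$, and continue as any $(m-r_j)$-limited adversary against $\pi^{j,r_j}$. The continuations can be padded with zeros to a common horizon. Taking suprema over them gives coordinate $a$ of (5).

First take $r=0$ in (5). With sums restricted to $p_j>0$, monotonicity, concavity and the minimality of $\pi$ give, in turn,

$$f(V(\pi))\ge f\Big(\sum_jp_jV(\pi^{j,0})\Big)\ge\sum_jp_jf\big(V(\pi^{j,0})\big)\ge f(V(\pi)).$$

So equality holds throughout. By strict concavity, the arrays $V(\pi^{j,0})$ with $p_j>0$ are all equal. By strict monotonicity, they equal $V(\pi)$.

Now take $r=e_i$ in (5). If $p_i=0$, we get $V_m(\pi)\ge e_i+V_m(\pi)$, which is impossible. So $p_i>0$, and

$$V_m(\pi)\ge e_i+p_iV_{m-1}(\pi^{i,1})+(1-p_i)V_m(\pi).$$

Rearranging,

$$V_m(\pi)\ge\frac{e_i}{p_i}+V_{m-1}(\pi^{i,1})\qquad\text{for all }i\text{ and }1\le m\le s. \tag{6}$$

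In particular, the array $(V_1(\pi^{i,1}),\dots,V_{s-1}(\pi^{i,1}))$ is finite. By induction it lies in $\mathcal W_{s-1}$. Let Chooser open with $p$ and, after the reply $i$, follow a strategy for this array. By (6), Chooser then ensures $x^{(m)}\le V_m(\pi)$ for all $m\le s$. Thus $V(\pi)\in\mathcal W_s$, a contradiction. □

This completes the proof of the lemma. □

### 4.2 The Exact Minimax Regret

**Theorem 3.** *Let $k\ge2$, $s\ge1$ and $R\in\mathbb R^k$. The following are equivalent.*

1. *For each horizon, some algorithm has regret at most $R_i$ against each arm $i$, for every $s$-limited adversary.*
2. *A single algorithm does so for all horizons.*
3. *$R$ satisfies (2).*

*Consequently, the minimax regret against $s$-limited adversaries, over all horizons, is exactly $\lambda_{s,k}-s$.*

*Proof.* Theorem 2 shows that statement 3 implies statement 2, which clearly implies statement 1.

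Assume statement 1. For $m\le s$, an $m$-limited adversary is also $s$-limited. Against it we have $g\le s$, and hence $G_i\le R_i+s$. Lemma 5, with every $v^{(m)}$ equal to $R+s\mathbf 1$, gives $R+s\mathbf 1\in W_s$. By Lemma 4, this is statement 3. The last assertion is the case of equal $R_i$. □

### 4.3 A Known Bound on the Best Arm's Payoff

To compare Theorem 3 with Theorem 1(b), we need a lower bound on $\lambda_{s,k}$.

**Lemma 6.** *For $s,k\ge2$, we have $\sqrt{\lambda_{s,k}}\ge\sqrt s+\sqrt k-2$.*

*Proof.* Let $m=\min(s,k)$, $N=\max(s,k)$ and $a=N-m$. The monic Laguerre polynomials with parameter $a$ are

$$\ell_d(z)=\sum_{j=0}^d(-1)^j j!\binom dj\binom{d+a}{j}z^{d-j},$$

and they satisfy $\ell_{d+1}=(z-2d-a-1)\ell_d-d(d+a)\ell_{d-1}$ [11, §5.1]. Expanding the operator shows that $(1-\frac d{dz})^sz^k=z^{k-m}\ell_m(z)$. By the recurrence, with the indices reversed, $\ell_m$ is the characteristic polynomial of the symmetric tridiagonal $m\times m$ matrix $J$ with

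$$J_{jj}=N+m+1-2j,\qquad J_{j,j+1}=\sqrt{(N-j)(m-j)}.$$

So $\lambda_{s,k}$ is the largest eigenvalue of $J$.

Let $l=\lceil\sqrt m\,\rceil\le m$, and take the Rayleigh quotient of $J$ at the indicator vector of the first $l$ coordinates. Since $J_{j,j+1}\ge\sqrt{Nm}\,(1-j/m)$,

$$\begin{aligned}
\lambda_{s,k}&\ge N+m-l+2\sqrt{Nm}\Big(1-\frac1l-\frac{l-1}{2m}\Big)\\
&\ge(\sqrt N+\sqrt m)^2-3\sqrt N-l\\
&\ge(\sqrt N+\sqrt m)^2-4\sqrt N-1\\
&\ge(\sqrt N+\sqrt m-2)^2 .
\end{aligned}$$

The second line uses $l-1\le\sqrt m\le l$, the third uses $l\le\sqrt N+1$, and the last uses $4\sqrt m\ge5$. □

For $s=100$ and $k=5$, Gaussian elimination shows that $zI-J$ is positive definite at $z=130$ and has a negative eigenvalue at $z=129.8$. This gives the figures in Example 1.

**Theorem 4.** *Let $k\ge9$ and $\Gamma\ge k$. For all sufficiently large $n$ and every algorithm, even one that knows $n$ and $\Gamma$, there is an adversary with $G=\Gamma$ against which the regret is at least*

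$$\Big(1-\frac3{\sqrt k}\Big)\big(2\sqrt{k\Gamma}-k\big).$$

*Barrier Sampling, tuned as in Theorem 1(b), has regret at most $2\sqrt{k\Gamma}-k$ whenever $G\le\Gamma$.*

*Proof.* The upper bound follows from Theorem 1(b), since $2\sqrt{t\Gamma}-t$ increases in $t$ for $t\le\Gamma$.

For the lower bound, let $s=\lfloor(\sqrt\Gamma-\sqrt k+2)^2\rfloor+1$ and $\kappa=\sqrt k-3$. Then $\sqrt s\le\sqrt\Gamma-\kappa$, and Lemma 6 gives $\lambda_{s,k}>\Gamma$. By Lemma 4, $\Gamma\mathbf 1\notin W_s$. Lemma 5 therefore provides a horizon at which every algorithm has an $s$-limited adversary whose best arm has expected payoff $G'>\Gamma$. Padding with zeros gives the same conclusion at all larger horizons.

Play this adversary with probability $\Gamma/G'$, and otherwise set all payoffs to zero. Then $G=\Gamma$ and $g\le s$, so

$$G-g\ge\Gamma-(\sqrt\Gamma-\kappa)^2=\kappa(2\sqrt\Gamma-\kappa)\ge\kappa(2\sqrt\Gamma-\sqrt k).$$

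This is the stated bound. □

### 4.4 Parameter-Free Guarantees

The reduction also covers guarantees that hold at all payoff levels at once, as Theorem 1(a) does.

**Theorem 5.** *Let $\Lambda:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Some algorithm has $G\le\Lambda(g)$ for all adversaries and horizons if and only if Chooser has a strategy ensuring $\max_ix_i^{(m)}\le\Lambda(m)$ for all $m$.*

*Proof.* Given such a strategy, Lemma 1 and Jensen's inequality yield $G_i\le\mathbb E\Lambda(M)\le\Lambda(g)$.

Conversely, against an $m$-limited adversary such an algorithm has $g\le m$, and hence $G\le\Lambda(m)$. By Lemma 5, for each $s$ there is an $s$-move strategy that meets the bounds for all $m\le s$. Every probability it names in move $m$ is at least $1/\Lambda(m)$. By a diagonal argument, some subsequence of these strategies converges at every finite sequence of Opponent's moves. The limit has positive entries and meets all the bounds. □

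## 5 Conclusions

We reduced the k-armed bandit problem with small payoffs to a deterministic game and showed that the reduction loses nothing. Solving the game gave the exact minimax regret up to the $s$th success, together with all achievable trade-offs among the arms, for every $s$ and $k$. A simple strategy in the same game replaced the bound of Streeter and Smith by $\sqrt{8\mu^*n(k-1)}$, with no parameters and no i.i.d. assumption.

Two questions are left open here. Our lower bounds use adaptive adversaries and long horizons, so they do not settle the best constant for i.i.d. payoffs. Also, by Theorems 1 and 4, the best constant $c$ in a parameter-free bound $c\sqrt{(k-1)G}$ valid for all $k$ lies between $2$ and $\sqrt8$. Theorem 5 expresses it through the load game, but we have not computed it.
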